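# Risk aversion as a substitute for dispersion in two-stage mixed-integer recourse models

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed-integer recourse models are almost convex if their random right-hand side $h$ is widely dispersed, and the known error bounds do not improve with risk aversion. We ask whether risk aversion can itself produce this near-convexity when the distribution of $h$ is fixed. We consider complete recourse models in which only $h$ is random and the second-stage costs and recourse matrix are rational. For the proportional hazard risk measure with index $\gamma$, we construct a convex approximation and bound its uniform error in terms of the tails of $h$ and the curvature of its log-density. For every non-degenerate normal distribution, however concentrated, the error is $O(\gamma^{-1/2})$. The $\alpha$-approximation attains this rate if the dual vertices have distinct lengths in the covariance norm, and it can fail otherwise. We also determine the best that any law invariant coherent risk measure $\rho$ with $\rho(\|h\|)\le L$ can achieve when $h$ consists of two or more independent components with density proportional to $\exp(-|t|^p)$. For the hardest models, the smallest attainable distance to convexity has exact order $L^{-\min\{p-1,1\}}$ if $p>1$, and it stays bounded away from zero if $p\le1$.

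**Keywords** Stochastic programming · Mixed-integer recourse · Risk aversion · Convex approximations · Proportional hazard transform

## 1 Introduction

Two-stage mixed-integer recourse (MIR) models describe decisions that can be corrected, partly in indivisible units, after a random vector $h$ has been observed. Indivisibility makes their objective non-convex. One remedy is to replace the objective by a convex function and to bound the resulting error. Such bounds exist for simple integer recourse [2], for general risk-neutral models [3, 4, 6, 7], and for the conditional value-at-risk [5]. They owe their strength to the distribution of $h$: they are small if its density varies little.

Van Beesten, Romeijnders and Roodbergen [1] extend this theory to law invariant coherent risk measures. They bound the error of the $\alpha$-approximation by a constant times the product of two factors: the total variation of the density, and the largest probability distortion of the risk measure. Risk aversion thus enters as a handicap. Yet two of their findings point elsewhere. For simple integer recourse with an exponential distribution they obtain a bound that is free of the risk measure. In one of their experiments, a spectral risk measure even gives a smaller error than the expectation.

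This raises the question that we study: *for a fixed and possibly very concentrated distribution, can risk aversion make a MIR model almost convex?*

The closest idea that we know of is due to Dvijotham, Fazel and Todorov [8]. They show that the entropic risk of a normally perturbed function becomes convex once a suitable quadratic term is added, and our Lemma 2(i) is a local version of their log-convexity argument. The entropic risk measure is not coherent, however, and the error caused by a quadratic term grows with the square of the diameter of the feasible set. We seek coherent risk measures and errors that are uniform over the whole space. Throughout, only $h$ is random, and the second-stage costs and recourse matrix are rational.

Our first contribution is an error bound for the proportional hazard risk measure $\rho_\gamma$ of Wang [9] (Theorem 1). It is based on a new convex approximation, and it involves the curvature of the log-density instead of the total variation. If this curvature is bounded and $h$ has all exponential moments, then the error vanishes as $\gamma\to\infty$. The bound of [1] is infinite for every $\gamma>1$.

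Our second contribution concerns normal distributions with scale $\sigma\le1$. For $\gamma\ge\sigma^{-2}$ the error is $O(1/(\sigma\sqrt\gamma))$, so that $\sqrt\gamma$ plays the role that $\sigma$ has in the total variation bounds. The $\alpha$-approximation inherits this rate under a condition on the dual vertices, which cannot be dropped (Theorem 2 and Example 1).

Our third contribution consists of lower bounds that hold for *all* law invariant coherent risk measures and *all* convex approximations. For two or more independent exponential power components, they match our upper bounds (Theorem 3). For two or more independent log-concave components with bounded curvature, risk aversion can replace dispersion in every model if and only if all tails are lighter than exponential (Theorem 4).

Section 2 defines the model and the approximations. Section 3 presents the error bound, whose proof is completed in the appendix. Section 4 treats special cases, Sect. 5 derives the lower bounds, and Sect. 6 concludes.

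## 2 Problem definition

### 2.1 Risk-averse MIR model

We study the problem $\min_{x\in X}\{c^Tx+Q(x)\}$ with $X\subseteq\mathbb R^{n_1}$, where
$$Q(x):=\rho\big(v(h-Tx)\big),\qquad v(s):=\min\{q^Ty\mid Wy=s,\ y\in Y\},\quad s\in\mathbb R^m,$$
and $Y:=\mathbb Z_+^{n_2}\times\mathbb R_+^{\bar n_2}$. We write $\|\cdot\|$ for the Euclidean norm.

**Assumption 1** We assume that

- (a) $v(s)$ is finite for all $s\in\mathbb R^m$;
- (b) $q$, $T$ and $W$ are deterministic, $q$ is rational, and $W$ is integer;
- (c) $h$ has a density $f$ and a finite mean.

**Definition 1** A *risk spectrum* is a non-negative, non-decreasing function on $(0,1)$ with integral one. We call $\rho$ *law invariant and coherent* if
$$\rho(Z)=\sup_{\phi\in\mathcal S}\int_0^1F_Z^{-1}(u)\phi(u)\,du$$
for a non-empty set $\mathcal S$ of risk spectra. We call it *spectral* if $\mathcal S$ is a singleton.

By the Kusuoka representation [10], this class contains all law invariant coherent risk measures of [1]. We allow the value $+\infty$, and note that $Q$ is finite if $\rho(\|h\|)<\infty$. For $\gamma\ge1$, the *proportional hazard* risk measure is
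$$\rho_\gamma(Z):=\int_{-\infty}^\infty\Big(\mathbb P\{Z>t\}^{1/\gamma}-\mathbf 1_{\{t<0\}}\Big)dt.\tag{1}$$
It is spectral with $\phi(u)=\gamma^{-1}(1-u)^{1/\gamma-1}$. It equals the expectation for $\gamma=1$ and increases with $\gamma$.

We measure non-convexity by
$$\mathcal N(Q):=\inf\big\{\|Q-\bar Q\|_\infty\ \big|\ \bar Q:\mathbb R^{n_1}\to\mathbb R\text{ convex}\big\},$$
where $\|\cdot\|_\infty$ is the supremum over all of $\mathbb R^{n_1}$.

### 2.2 Convex approximations

By Assumption 1, the dual region $\{\lambda\mid W^T\lambda\le q\}$ is a non-empty rational polytope. Let $\lambda_k$, $k\in\bar K$, be its distinct vertices, so that the LP-relaxation is $v_{LP}(s)=\max_{k\in\bar K}\lambda_k^Ts$. Let $K\subseteq\bar K$ index the non-zero vertices. If the origin is a vertex, we denote it by $\lambda_0$.

For $k\in\bar K$, put $\bar q:=q-W^T\lambda_k\ge0$ and $J:=\{j\mid\bar q_j=0\}$. Let $\psi_k(s)$ be the minimum of $\bar q^Ty$ subject to $Wy=s$, the integer restrictions, and $y_j\ge0$ for $j\notin J$. Put $u_k(s):=\lambda_k^Ts+\psi_k(s)$. The next lemma is the asymptotic periodicity of [3], stated for vertices instead of bases.

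**Lemma 1** *There are an integer $N\geq1$ and a constant $B>0$ such that, for every $k\in\bar K$:*

- *(i) $\psi_k$ is $N\mathbb Z^m$-periodic and piecewise affine, and $0\le\psi_k\le B$;*
- *(ii) $u_k\le v\le v_{LP}+B$;*
- *(iii) $v(s)=u_k(s)$ if $\lambda_k^Ts\ge\lambda_l^Ts+B$ for all $l\in\bar K\setminus\{k\}$.*

**Proof** Let $N$ be a common multiple of the non-zero $m\times m$ minors of $W$, and choose a basis among the columns in $J$. Every vector in $N\mathbb Z^m$ is an integer combination of the basic columns. Hence $\psi_k$ is periodic, and the non-basic variables may be restricted to $[0,N]$. For $s$ in a bounded set, minimizers can therefore be chosen in a bounded set, and only finitely many integer parts occur. This gives (i). It also shows that $\psi_k$ is the Gomory penalty that [1] associates with any such basis.

In (ii), the first inequality holds because $u_k$ is a relaxation. The second is the proximity bound of [11]; see [6, Lemma 6].

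For (iii), let $b$ bound the entries of the chosen minimizers for right-hand sides in $W[0,N]^{n_2+\bar n_2}$. The cone on which $\lambda_k$ is optimal is generated by the columns in $J$. So if $B$ is large enough, the hypothesis gives $s=W\bar y$, with $\bar y$ supported on $J$ and $\bar y_j\ge b+N$ there. Round $\bar y$ down to multiples of $N$ to obtain $\hat y$, and let $y'$ be the minimizer for $\psi_k(s-W\hat y)=\psi_k(s)$. Then $\hat y+y'$ is feasible for $v(s)$ and costs $u_k(s)$. □

The $\alpha$-approximation of [1, 4] is
$$\tilde Q_\alpha(x):=\rho\Big(\max_{k\in\bar K}\big\{\lambda_k^T(h-Tx)+\psi_k(h-\alpha)\big\}\Big),\qquad\alpha\in\mathbb R^m.$$

Our approximation for $\rho=\rho_\gamma$ has the same slopes but different intercepts. Since the vertices are rational, we can fix $M\ge2B$ with $M\in\lambda_k^TN\mathbb Z^m$ for all $k\in K$. Write
$$\nu(A):=\mathbb P\{h\in A\}^{1/\gamma},\qquad A_k(\tau):=\{s\mid u_k(s)>\tau\}.$$
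For $k\in K$, define
$$\Gamma_k(\tau,r):=\sup\big\{\nu(A_k(\tau)+w)\ \big|\ w\in\mathbb R^m,\ \tau+\lambda_k^Tw\ge r\big\}.$$
The map $w\mapsto\nu(A+w)$ is uniformly continuous, uniformly in $A$. Hence $\Gamma_k$ is a Borel function that is continuous and non-increasing in $r$. Lemma 1(i) gives
$$A_k(\tau)+\ell=A_k(\tau+\lambda_k^T\ell),\qquad\ell\in N\mathbb Z^m,\tag{2}$$
so that $\Gamma_k$ is $M$-periodic in $\tau$. It also gives
$$\nu\{s\mid\lambda_k^Ts>r\}\le\Gamma_k(\tau,r)\le\nu\{s\mid\lambda_k^Ts>r-B\}.\tag{3}$$
Thus $\Gamma_k(\tau,\cdot)$ is a survival function. We denote its inverse by $\eta_k(\tau,u):=\inf\{r\mid\Gamma_k(\tau,r)\le u\}$.

**Definition 2** If the origin is a vertex, let $t_0:=\operatorname{ess\,sup}\psi_0$ and let $\tau$ be uniform on $[t_0,t_0+M]$. Otherwise, let $t_0:=-\infty$ and let $\tau$ be uniform on $[0,M]$. Let $U$ be uniform on $(0,1)$ and independent of $\tau$. For $\theta\in\mathbb R^K$, define
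$$\hat Q_\theta(x):=\mathbb E\max\Big\{\tau-\tfrac M2,\ \max_{k\in K}\big\{\eta_k(\tau+\theta_k,U)-\lambda_k^TTx\big\}\Big\},$$
where the term $\tau-M/2$ is omitted if the origin is not a vertex. Our approximation is $\hat Q:=\hat Q_0$.

As an expected maximum of affine functions, $\hat Q$ is convex. It is finite by (3) if $\rho_\gamma(\|h\|)<\infty$.

## 3 Error bound

We fix a radius $D$, depending only on $(q,W,Y)$, with three properties.

- (D1) $D\ge M/\|\lambda_k\|$ for all $k\in K$.
- (D2) If $\lambda_k$ and $\lambda_l$ are linearly independent, then some $w$ with $\|w\|\le D$ satisfies $\lambda_k^Tw=-\lambda_l^Tw=2B$.
- (D3) Every $w\in\mathbb R^m$ is a convex combination of points $\ell_j\in N\mathbb Z^m$ within distance $D$ of $w$. If $k\in K$ and $\lambda_k^Tw\ge0$, then these points can be chosen with $\lambda_k^T\ell_j\ge0$.

For (D3), take a lattice basis in which $m-1$ vectors are orthogonal to $\lambda_k$, and use the vertices of a cell that contains $w$.

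**Definition 3** Let $f>0$. A non-decreasing function $\kappa:[0,\infty)\to[1,\infty)$ is a *curvature bound* for $f$ if for every $s$ there is a $g\in\mathbb R^m$ such that
$$\log f(s+w)\ge\log f(s)+g^Tw-\kappa(\|s\|)\qquad\text{whenever }\|w\|\le D.$$

A normal density with covariance matrix $\Sigma$ has the constant curvature bound $1+D^2\|\Sigma^{-1}\|/2$. So has the sum of such a normal vector and any independent vector, because $\log f(s)+s^T\Sigma^{-1}s/2$ is then convex.

The next lemma shows how risk aversion helps. For large $\gamma$, the set function $\nu$ is nearly convex under small translations, and it nearly turns unions into maxima. The defect is measured by
$$\Delta(A):=\gamma^{-1}\rho_\gamma\big(\kappa(\|h\|)\mathbf 1_{\{h\in A\}}\big),$$
which is monotone in $A$.

**Lemma 2** *Let $\kappa$ be a curvature bound for $f$, and let $A,A_1,\dots,A_n$ be Borel sets.*

*(i) If $\|w_j\|\le D$ and $\sum_j\pi_jw_j=0$ for probability weights $\pi_j$, then*
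$$\nu(A)\le\sum_j\pi_j\nu(A+w_j)+\Delta(A).$$

*(ii) If $A\subseteq A_1\cup\dots\cup A_n$, then $\nu(A)\le\max_i\nu(A_i)+\Delta(A)\log n$.*

**Proof** Assume that $P:=\mathbb P\{h\in A\}>0$, and put $\bar\kappa:=\mathbb E[\kappa(\|h\|)\mid h\in A]\geq1$. For $0\le P'\le P$ we have $P^{1/\gamma-1}P'\le(P')^{1/\gamma}$. Integrating this with $P'=\mathbb P\{\kappa(\|h\|)\mathbf 1_{\{h\in A\}}>u\}$ over $u>0$ yields $\nu(A)\bar\kappa\le\gamma\Delta(A)$.

By Hölder's inequality, Definition 3 and Jensen's inequality,
$$\prod_j\mathbb P\{h\in A+w_j\}^{\pi_j}\ge\int_A\prod_jf(s+w_j)^{\pi_j}ds\ge\int_A\exp(-\kappa(\|s\|))f(s)\,ds\ge P\exp(-\bar\kappa).$$
Raise both sides to the power $1/\gamma$ and apply the arithmetic-geometric mean inequality. This gives $\sum_j\pi_j\nu(A+w_j)\ge\nu(A)(1-\bar\kappa/\gamma)$, which proves (i). Part (ii) follows from $\max_i\nu(A_i)\ge n^{-1/\gamma}\nu(A)\ge\nu(A)(1-\gamma^{-1}\log n)$. □

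**Theorem 1** *Under Assumption 1, there is a constant $C$, depending only on $(q,W,Y)$, with the following property. Let $\rho=\rho_\gamma$ with $\gamma\ge1$, let $\kappa$ be a curvature bound for $f$, and suppose that*
$$\varepsilon:=\frac1\gamma\,\rho_\gamma\Big((1+\|h\|)\,\kappa(\|h\|)\Big)<\infty.$$
*Then*
$$\|Q-\hat Q\|_\infty\le C\varepsilon.$$
*Moreover, $|\tilde Q_\alpha(x)-\hat Q_\theta(x)|\le C\varepsilon$ for all $\alpha$ and $x$, where $\theta_k=\lambda_k^T(Tx-\alpha)$.*

**Proof** See the appendix. □

The proof works with one cost level $t$ at a time. Lemma 2 reduces the event that the cost exceeds $t$ to the worst of the sets $A_k(t)+Tx$. It also shows that each of these matters essentially only through $\lambda_k^TTx$. Integration over $t$ then averages out the remaining periodicity.

The error in Theorem 1 is absolute, so a minimizer of $c^Tx+\hat Q(x)$ over $X$ is $2C\varepsilon$-optimal for the risk-averse MIR model. The factor $1/\gamma$ competes with the growth of $\rho_\gamma$, and it prevails for light tails.

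**Corollary 1** *If $f$ has a constant curvature bound and $\mathbb E\exp(a\|h\|)<\infty$ for all $a>0$, then $\|Q-\hat Q\|_\infty\to0$ as $\gamma\to\infty$.*

**Proof** By Markov's inequality,
$$\gamma^{-1}\rho_\gamma(\|h\|)=\int_0^\infty\mathbb P\{\|h\|>\gamma r\}^{1/\gamma}dr\le a^{-1}\big(\mathbb E\exp(a\|h\|)\big)^{1/\gamma}.$$
Let $\gamma\to\infty$ and then $a\to\infty$. □

For instance, the corollary applies to any finite set of scenarios perturbed by independent non-degenerate normal noise, however small.

**Remark 1** The spectrum of $\rho_\gamma$ is unbounded for $\gamma>1$, but this is inessential. Replace the distortion $u^{1/\gamma}$ in (1) by $\min\{u^{1/\gamma},bu\}$ with $b\geq1$. The result is a spectral risk measure that is at most $\rho_\gamma$ and whose spectrum is bounded by $b$. The distortion changes only for $u<u_b$, where $u_b\to0$ as $b\to\infty$.

Put $V:=\max_k\|\lambda_k\|\,\|h\|+B$, and let $r_0$ be a median of $V$. Then $|v(h-Tx)-v_{LP}(-Tx)|\le V$. So for $u_b<1/2$, the value $Q(x)$ changes by at most
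$$\int_{-r_0}^\infty\min\{u_b,\mathbb P\{V>r\}\}^{1/\gamma}dr.$$
This bound does not depend on $x$, and it vanishes as $b\to\infty$ if $\rho_\gamma(\|h\|)<\infty$.

## 4 Special cases

### 4.1 Normal distributions

**Theorem 2** *Let Assumption 1 hold, and let $h$ be normal with covariance matrix $\sigma^2\Sigma$, where $\Sigma$ is positive definite and $0<\sigma\le1$. Let $\rho=\rho_\gamma$ with $\gamma\ge\sigma^{-2}$. Then*
$$\|Q-\hat Q\|_\infty\le\frac{C}{\sigma\sqrt\gamma}.$$
*If the numbers $\lambda_k^T\Sigma\lambda_k$, $k\in\bar K$, are distinct, then also $\|Q-\tilde Q_\alpha\|_\infty\le C/(\sigma\sqrt\gamma)$ for every $\alpha$. The constant $C$ depends only on $(q,W,Y)$ and $\Sigma$.*

**Proof** The appendix proves Theorem 1 with an arbitrary $z\in\mathbb R^m$ in place of $Tx$. After translating $h$, $z$ and $\alpha$, we may thus assume that $\mathbb Eh=0$. We can take $\kappa=C\sigma^{-2}$. Since $\mathbb P\{\|h\|>\sigma r\}\le C\exp(-r^2/C)$, we have $\rho_\gamma(\|h\|)\le C\sigma\sqrt\gamma$. Hence $\varepsilon\le C/(\sigma\sqrt\gamma)$, which proves the first claim.

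For the second claim, it suffices to bound $|\hat Q_\theta-\hat Q|$ uniformly in $\theta$. Let $\bar\Phi$ be the standard normal survival function, and put $G:=\bar\Phi^{-1}(U^\gamma)$. The normal hazard rate is at most $1+r^+$, and $\bar\Phi(r)\le\exp(-r^2/2)$ for $r\ge0$. So the density of $G$ is at most
$$\gamma^{-1}(1+r^+)\bar\Phi(r)^{1/\gamma}\le2\gamma^{-1/2}.$$

Put $n_k:=\sigma(\lambda_k^T\Sigma\lambda_k)^{1/2}$. By (3), $\eta_k(\cdot,U)$ takes values in $[n_kG,n_kG+B]$. Each term in the maximum of Definition 2 is therefore within $M/2$ of its *center*, which is $n_kG-\lambda_k^Tz$ for $k\in K$ and $t_0$ for the origin.

Condition on $U$. If all centers are more than $M$ apart, then the same term attains the maximum for all $\tau$ and $\theta$. By periodicity, its mean over $\tau$ does not depend on $\theta$. Otherwise, changing $\theta$ changes the maximum by at most $B$. The latter case has probability at most
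$$\sum_{k<l}\frac{2M}{|n_k-n_l|}\cdot\frac2{\sqrt\gamma}\le\frac C{\sigma\sqrt\gamma}.\qquad\square$$

Unless two vertices are opposite, the condition on the vertices holds for almost every $\Sigma$. Without it, the $\alpha$-approximation can fail although $Q$ is almost convex.

**Example 1** Let $v(s)=\min\{y\in\mathbb Z_+\mid y\ge s_1,\ y\ge s_2\}$, written with slack variables. Let $h$ be standard normal, $\alpha=(0,\frac12)$ and $x=0$. The approximate cost is then $\max\{0,\lceil h_1\rceil,\lceil h_2-\frac12\rceil+\frac12\}$. With $S(r):=\bar\Phi(r)^{1/\gamma}=\mathbb P\{G>r\}$, formula (1) gives
$$Q(0)\le2^{1/\gamma}\sum_{j\ge0}S(j),\qquad\tilde Q_\alpha(0)\ge\frac12\sum_{j\ge0}\Big(S(j-\tfrac12)+S(j)\Big).$$
Since $\sum_jS(j)=O(\sqrt\gamma)$, it follows that
$$\tilde Q_\alpha(0)-Q(0)\ge\frac12\sum_{j\ge0}\mathbb P\{j-\tfrac12<G\le j\}-O(\gamma^{-1/2}).$$
The density of $G$ is log-concave, because the normal hazard rate has derivative less than one. Its maximum tends to zero, and so does $\mathbb P\{G\le0\}$. Hence the sum tends to $1/2$, and $\liminf_{\gamma\to\infty}\|Q-\tilde Q_\alpha\|_\infty\ge1/4$.

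### 4.2 Simple integer recourse

In the one-dimensional setting of [1, Sect. 4.2], risk aversion can remove the non-convexity completely. We use the fact from [2] that adding uniform noise convexifies simple integer recourse.

**Proposition 1** *Let $m=1$, $T=1$ and $v(s)=\lceil s\rceil^+$. If $f$ is log-concave and its support is unbounded above, then there is a spectral risk measure for which $Q(x)=\mathbb E(h+1-x)^+$. In particular, $Q$ is convex.*

**Proof** By log-concavity, $\zeta(t):=\int_0^1f(t-u)\,du/f(t)$ is non-decreasing in the interior of the support. Moreover, $\zeta f$ is the density of $h+U$, with $U$ uniform on $(0,1)$ and independent of $h$. Hence $\phi:=\zeta\circ F_h^{-1}$ is a risk spectrum. As $v$ is non-decreasing, the corresponding recourse function is
$$Q(x)=\mathbb E\lceil h+U-x\rceil^+=\sum_{j\ge0}\mathbb P\{h+U>x+j\}=\int_{x-1}^\infty\mathbb P\{h>t\}\,dt.\qquad\square$$

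For an exponential distribution with rate $\lambda$, this spectrum is $\phi(u)=\lambda^{-1}\min\{u/(1-u),\exp(\lambda)-1\}$. With two rows, exponential tails behave very differently, as we show next.

## 5 Lower bounds

Let $m\ge2$, let $a\ge1$ be an integer, and put $\psi(r):=\operatorname{dist}(r,4a\mathbb Z)$. Consider the second-stage problem
$$\min\big\{y_1-y_2+y_5+y_6\ \big|\ y_1-y_2=s_1,\ \ 4a(y_3-y_4)+y_5-y_6=s_2,\ \ y\ge0,\ \ y_3,y_4\in\mathbb Z\big\},$$
with costless slack variables of both signs in any further rows. Its value is $s_1+\psi(s_2)$.

We multiply its recourse matrix from the left by an invertible integer matrix $T$, which we also take as the technology matrix. With $\xi:=T^{-1}h$, this *test model* satisfies Assumption 1 and has
$$Q(x)=\rho\big(\xi_1-x_1+\psi(\xi_2-x_2)\big).$$
Define $Z_0:=\xi_1+\psi(\xi_2)$ and $Z_1:=\xi_1+2a-\psi(\xi_2)$. At $x_1=0$ and $x_2=0,2a,4a$, the values of $Q$ are $\rho(Z_0),\rho(Z_1),\rho(Z_0)$. Hence
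$$\mathcal N(Q)\ge\tfrac12\big(\rho(Z_1)-\rho(Z_0)\big).\tag{4}$$

In this section $f$ is positive everywhere, so $Z_0$ and $Z_1$ have continuous, strictly increasing distribution functions. The symbols $c_0$ and $C$ denote positive constants that may depend on $f$ and the model, but not on $\rho$ or $t$. For an exponent $\omega\ge0$, we consider the two properties
$$\mathbb P\{Z_1>t\}\ge\mathbb P\{Z_0>t\}\quad\text{for all }t,\tag{5}$$
$$\mathbb P\{Z_1>t+c_0t^{-\omega}\}\ge\mathbb P\{Z_0>t\}\quad\text{for all large }t.\tag{6}$$

**Lemma 3** *If (5) and (6) hold, then $\mathcal N(Q)\ge c_0(1+\rho(\|h\|))^{-\omega}$ for every law invariant coherent $\rho$ with $\rho(\|h\|)<\infty$.*

**Proof** Let $F_0^{-1}$ and $F_1^{-1}$ be the quantile functions of $Z_0$ and $Z_1$. Then $F_1^{-1}\ge F_0^{-1}$ everywhere. On some interval $(u_0,1)$ we have $F_0^{-1}>0$ and $F_1^{-1}\ge F_0^{-1}+c_0(1+F_0^{-1})^{-\omega}$.

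Let $\phi\in\mathcal S$. As $\phi$ is non-decreasing, $b:=\int_{u_0}^1\phi\ge1-u_0$. By Jensen's inequality,
$$\int_0^1(F_1^{-1}-F_0^{-1})\phi\ \ge\ c_0\,b\Big(1+\frac{\rho(Z_0^+)}b\Big)^{-\omega}\ge\ c_0(1-u_0)^{1+\omega}\big(1+\rho(Z_0^+)\big)^{-\omega}.$$
The right-hand side does not depend on $\phi$, so it is a lower bound on $\rho(Z_1)-\rho(Z_0)$. Now use $Z_0^+\le C(1+\|h\|)$ and (4). □

**Lemma 4** *Suppose that, conditionally on $\xi_1$, the variable $|\xi_2|$ has a non-increasing density and exceeds $a/2$ with probability at most $1/9$.*

- *(i) Property (5) holds.*
- *(ii) Suppose in addition that $\xi_1$ and $\xi_2$ are independent, that the density of $|\xi_2|$ is bounded, and that the density $\varphi$ of $\xi_1$ satisfies $0\le-(\log\varphi)'(t)\le Ct^\omega$ for large $t$. Then (6) holds.*

**Proof** Condition on $\xi_1$, and let $g$ be the conditional density of $|\xi_2|$. Define
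$$\Theta(u):=\mathbb P\{\psi(\xi_2)<u\}-\mathbb P\{\psi(\xi_2)>2a-u\}.$$
This function vanishes outside $[0,2a]$ and satisfies $\Theta(2a-u)=\Theta(u)$. For $0\le u\le a$, monotonicity of $g$ gives
$$\mathbb P\{\psi(\xi_2)<u\}\ge\frac ua\,\mathbb P\{|\xi_2|<a\}\ge\frac{8u}{9a},$$
$$\mathbb P\{\psi(\xi_2)>2a-u\}\le2u\sum_{j\ge0}g(a+4aj)\le\frac{4u}a\,\mathbb P\{|\xi_2|>a/2\}\le\frac{4u}{9a}.$$
Given $\xi_1=t-2a+u$, the conditional probabilities of $Z_1>t$ and $Z_0>t$ differ by $\Theta(u)$. Therefore
$$\mathbb P\{Z_1>t\}-\mathbb P\{Z_0>t\}\ge\frac4{9a}\int_0^au\,\varphi(t-2a+u)\,du,\tag{7}$$
which proves (i).

For (ii), let $t$ be large and put $I:=\int_0^a\varphi(t-2a+u)\,du$. The bound on $(\log\varphi)'$ gives $I\ge c_0t^{-\omega}\varphi(t-2a)$. So the probability density $\varphi(t-2a+\cdot)/I$ on $[0,a]$ is at most $Ct^\omega$, and its mean is at least $c_0t^{-\omega}$. The right-hand side of (7) is thus at least $c_0t^{-\omega}I$.

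On the other hand, $\psi(\xi_2)$ has a bounded density, because $g$ is bounded and non-increasing. As $\varphi$ is eventually non-increasing, the density of $Z_1$ on $[t,\infty)$ is at most
$$C\int_0^{2a}\varphi(t-2a+u)\,du\le2CI.$$
Hence the threshold for $Z_1$ can be raised by a small multiple of $t^{-\omega}$ without losing the inequality, which is (6). □

We use $\rho(\|h\|)$ to measure how risk averse $\rho$ is. The next theorem gives the exact trade-off between this quantity and non-convexity.

**Theorem 3** *Let $m\ge2$, $0<p<\infty$ and $f(s)\propto\exp(-\sum_i|s_i|^p)$. Put $\omega:=\min\{(p-1)^+,1\}$.*

*(i) For every model that satisfies Assumption 1 and every large $L$, there is a spectral risk measure with bounded spectrum such that*
$$\rho(\|h\|)\le L\qquad\text{and}\qquad\mathcal N(Q)\le CL^{-\omega}.$$

*(ii) There is a model that satisfies Assumption 1 for which every law invariant coherent $\rho$ with $\rho(\|h\|)<\infty$ has*
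$$\mathcal N(Q)\ge c_0\big(1+\rho(\|h\|)\big)^{-\omega}.$$

**Proof** (i) For $p\le1$, take the expectation and use Lemma 1(ii). For $p>1$, the function $\kappa(r)=C(1+r)^{(p-2)^+}$ is a curvature bound. Indeed, the derivative of $|t|^p$ is Hölder continuous if $p\le2$, and its second derivative grows like $|t|^{p-2}$ if $p>2$.

Since $\mathbb P\{\|h\|>r\}\le C\exp(-c_0r^p)$, we have $\rho_\gamma((1+\|h\|)^j)\le C\gamma^{j/p}$ for each fixed $j>0$. Hence $\rho_\gamma(\|h\|)\le C_1\gamma^{1/p}$ for some constant $C_1$, and $\varepsilon\le C\gamma^{-\omega/p}$. Apply Theorem 1 with $\gamma=(L/C_1)^p$, followed by Remark 1.

(ii) Choose $a$ with $\mathbb P\{|h_1|>a/2\}\le1/9$. For $p\le2$, let $T$ be the identity. Lemma 4 then gives (5) and (6), and Lemma 3 applies.

For $p>2$, choose $T$ such that $h_1=\xi_1+\xi_2$, $h_2=\xi_1-\xi_2$, and $h_i=\xi_i$ for $i>2$. The density of $(\xi_1,\xi_2)$ is proportional to $\exp(-V)$, where
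$$V:=|\xi_1+\xi_2|^p+|\xi_1-\xi_2|^p.$$
This function is non-decreasing in $|\xi_1|$ and in $|\xi_2|$. Furthermore, $V-|\xi_2|^p$ is even and convex in $\xi_2$, since $\max\{|\xi_1+\xi_2|,|\xi_1-\xi_2|\}\ge|\xi_2|$. So conditionally on $\xi_1$, the variable $|\xi_2|$ has a non-increasing density and is stochastically smaller than $|h_1|$. Lemma 4(i) gives (5).

It remains to prove (6) with $\omega=1$. Let $r:=t-2a$ be large. If $Z_0>t$, then either $\xi_1>r+a$, or $\xi_1>r$ and $|\xi_2|>a$. In both cases,
$$V\ge(r+a)^p+(r-a)^p\ge2r^p+r^{p-2}.$$
The random variable $V$ has a gamma distribution with shape $2/p<1$, so it is stochastically smaller than a standard exponential variable. Hence
$$\mathbb P\{Z_0>t\}\le\exp(-2r^p-r^{p-2}).$$

Now let $\delta:=1/(18pr)$. On the rectangle $r+2\delta<\xi_1<r+3\delta$, $|\xi_2|<\delta$, we have $Z_1>t+\delta$ and $V\le2(r+4\delta)^p\le2r^p+r^{p-2}/2$. Therefore
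$$\mathbb P\{Z_1>t+\delta\}\ge c_0r^{-2}\exp(-2r^p-r^{p-2}/2).$$
For large $r$ this exceeds the bound on $\mathbb P\{Z_0>t\}$. So (6) holds, and Lemma 3 completes the proof. □

For $p>1$, no law invariant coherent risk measure thus achieves a better worst-case order than the proportional hazard family. Taking $p=2$ shows that the order $\gamma^{-1/2}$ in Theorem 2 cannot be improved in general. At $p=1$ the phenomenon disappears, and the same threshold holds for a wider class of distributions.

**Theorem 4** *Let $m\ge2$. Suppose that $h$ has independent components with densities $\exp(-V_i)$, where each $V_i:\mathbb R\to\mathbb R$ is convex and has a Lipschitz continuous derivative. The following statements are equivalent.*

- *(i) For every model that satisfies Assumption 1, the infimum of $\mathcal N(Q)$ over all law invariant coherent $\rho$ with $\rho(\|h\|)<\infty$ is zero.*
- *(ii) $\mathbb E\exp(a\|h\|)<\infty$ for all $a>0$.*

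**Proof** The density $f$ has a constant curvature bound, so (ii) implies (i) by Corollary 1.

If (ii) fails, then some $V_i'$ has a finite limit at $+\infty$ or at $-\infty$. Let $T$ be a signed permutation matrix such that $\xi_1=\pm h_i$ has this tail on the right. Its density is then eventually non-increasing, with a bounded logarithmic derivative. Translating $\xi_2$ only translates $Q$, so we may assume that $\xi_2$ has its mode at zero. Then $|\xi_2|$ has a bounded, non-increasing density. For a large period in the test model, Lemmas 4 and 3 apply with $\omega=0$. Thus (i) fails. □

## 6 Conclusion

Dispersion is not the only source of convexity in MIR models. If the right-hand side has a log-density of bounded curvature and tails lighter than exponential, then a sufficiently risk-averse proportional hazard objective is uniformly close to a convex function. For independent exponential power components we have found the best possible worst-case rate among all law invariant coherent risk measures.

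These results concern the risk-averse model itself and do not approximate its risk-neutral counterpart. They are informative only for large $\gamma$, and our constants are not explicit. We also give no algorithm for evaluating $\hat Q$. Further research could address these points, allow random $q$ and $T$, and decide whether the bound $C/(\sigma\sqrt\gamma)$ of Theorem 2 also holds uniformly for $\sigma>1$.

## Appendix: proof of Theorem 1

Here $C$ and $O(\cdot)$ depend only on $(q,W,Y)$. We fix an arbitrary $z\in\mathbb R^m$ in place of $Tx$. Note that $1/\gamma\le\Delta(\mathbb R^m)\le\varepsilon$. If $K$ is empty, then $v=\psi_0$ and $\hat Q_\theta\equiv t_0$, and the theorem follows from Lemma 8 alone. So we assume that $K\neq\emptyset$, and we define
$$\Omega_t:=\Big\{s\ \Big|\ \max_{k\in K}\lambda_k^T(s-z)>t-M\Big\}.$$

We first show that the defects in Lemma 2 can be integrated over all cost levels, uniformly in $z$.

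**Lemma 5** *There is a unimodal function $e\ge0$ with $\sup e\le2\varepsilon$ and $\int e\le C\varepsilon$ such that, for every $t$, at least one of the following holds:*

- *(I) $\Delta(\Omega_t)\le e(t)$;*
- *(II) $\nu\{s\mid\lambda_k^T(s-z)>t+M\}\ge1-e(t)$ for some $k\in K$.*

**Proof** Let $R$ be a random variable with $\mathbb P\{R>r\}=\mathbb P\{\|h\|>r\}^{1/\gamma}$. Then $\rho_\gamma(\chi(\|h\|))=\mathbb E\chi(R)$ for every non-decreasing $\chi\ge0$. Put
$$\Lambda:=\max_k\|\lambda_k\|,\qquad\bar t:=\max_{k\in K}(-\lambda_k^Tz),\qquad r=r(t):=\frac{|t-\bar t|-M}{\Lambda},$$
and define
$$e(t):=2\Delta\{s\mid\|s\|>r\}=2\gamma^{-1}\mathbb E\big[\kappa(R)\mathbf 1_{\{R>r\}}\big].$$
This function is unimodal and at most $2\varepsilon$. Its integral is $4\gamma^{-1}\mathbb E[\kappa(R)(M+\Lambda R)]\le C\varepsilon$.

Let $P:=\mathbb P\{\|h\|>r\}$. If $P\ge1/2$, then $\mathbb P\{R>r\}\ge1/2$. As $\kappa$ is non-decreasing, this gives $e(t)\ge\Delta(\mathbb R^m)$, and (I) holds.

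Suppose that $P<1/2$, so that $r>0$. If $t>\bar t$, then $\Omega_t\subseteq\{s\mid\|s\|>r\}$, and (I) holds. If $t<\bar t$, let $k$ attain $\bar t$. The set in (II) then contains the open ball of radius $r$. So its $\nu$-value is at least $(1-P)^{1/\gamma}\ge1-2P/\gamma\ge1-e(t)$. □

By unimodality, the sum of $e$ over any grid with spacing $M$ is at most $C\varepsilon$. For fixed $\theta\in\mathbb R^K$, define
$$H_\tau(t):=\max_{k\in K}\Gamma_k(\tau+\theta_k,\ t+\lambda_k^Tz).$$
This function is $M$-periodic in $\tau$. For fixed $\tau$, it is the survival function of $\max_{k\in K}\{\eta_k(\tau+\theta_k,U)-\lambda_k^Tz\}$.

**Lemma 6** *For all $\tau$ and $t$ we have $H_\tau(t)-H_\tau(t+M)\le C\varepsilon$. Moreover,*
$$\Big|M\sum_{j\ge0}H_\tau(\tau+jM)-\int_{\tau-M/2}^\infty H_\tau(t)\,dt\Big|\le C\varepsilon.$$

**Proof** Write $H:=H_\tau$. We claim that if $t=\sum_i\pi_ir_i$ is a convex combination with $|r_i-t|\le M$, then
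$$H(t)\le\sum_i\pi_iH(r_i)+e(t).\tag{8}$$
In case (II), this follows from (3), which gives $H(r_i)\ge1-e(t)$. In case (I), let $k$ attain $H(t)$. Every set in the supremum that defines $\Gamma_k(\tau+\theta_k,t+\lambda_k^Tz)$ lies in $\Omega_t$. Its translate by $(r_i-t)\lambda_k/\|\lambda_k\|^2$ is admissible for $\Gamma_k(\tau+\theta_k,r_i+\lambda_k^Tz)$. So (8) follows from (D1) and Lemma 2(i).

Let $d(t):=H(t)-H(t+M)$. By (8), $d(t)-d(t-M)\le2e(t)$. As $d(t)\to0$ for $t\to-\infty$, summation gives $d(t)\le C\varepsilon$.

Let $\tau_j:=\tau+jM$. Apply (8) at $\tau_j$ with the points $\tau_j\pm u$, and integrate over $u\in[0,M/2]$. This gives
$$MH(\tau_j)\le\int_{\tau_j-M/2}^{\tau_j+M/2}H+Me(\tau_j).$$
Summing over $j\geq0$ proves one half of the estimate.

For the other half, apply (8) at each $t\in[\tau_j,\tau_{j+1}]$ with the two endpoints. Integrating and summing gives
$$\int_\tau^\infty H\le M\sum_{j\ge0}H(\tau_j)-\frac M2H(\tau)+\int e.$$
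Finally, $\int_{\tau-M/2}^\tau H\le\frac M2H(\tau)+C\varepsilon$ by the bound on $d$. □

Next, we compare $H$ with the tail probabilities of the costs. We treat two choices of a cost function $F$ and a vector $\theta$:

- (A) $F(s)=v(s-z)$ and $\theta=0$;
- (B) $F(s)=\max_{k\in\bar K}\{\lambda_k^T(s-z)+\psi_k(s-\alpha)\}$ and $\theta_k=\lambda_k^T(z-\alpha)$.

**Lemma 7** *For both choices, $\int_{t_0}^\infty\big|\nu\{F>t\}-H_t(t)\big|\,dt\le C\varepsilon$.*

**Proof** Let $t\ge t_0$. In case (II), both $\nu\{F>t\}$ and $H_t(t)$ lie in $[1-e(t),1]$, because $F(s)\ge\lambda_k^T(s-z)$ and by (3). So we assume (I).

*Step 1: a single vertex.* Let $k\in K$ and $\tau+\lambda_k^Tw=t+\lambda_k^Tz$. We claim that
$$0\le\Gamma_k(\tau,t+\lambda_k^Tz)-\nu(A_k(\tau)+w)\le e(t).\tag{9}$$
The first inequality holds by definition. For the second, let $w'$ be admissible in the supremum, so that $\lambda_k^T(w'-w)\ge0$ and $A_k(\tau)+w'\subseteq\Omega_t$. By (D3), we can write $w'-w=\sum_j\pi_j\ell_j$ with nearby lattice points that satisfy $\lambda_k^T\ell_j\ge0$. Lemma 2(i) and (2) give
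$$\nu(A_k(\tau)+w')\le\sum_j\pi_j\nu(A_k(\tau)+w+\ell_j)+e(t)\le\nu(A_k(\tau)+w)+e(t),$$
which proves (9).

*Step 2: choice (B).* Since $t\ge t_0$, the set $\{F>t\}$ equals $\bigcup_{k\in K}(A_k(t+\theta_k)+\alpha)$ up to a null set, and this union lies in $\Omega_t$. Lemma 2(ii) and (9) give $|\nu\{F>t\}-H_t(t)|\le Ce(t)$, as required.

*Step 3: choice (A), a first estimate.* We have $\{F>t\}\supseteq A_k(t)+z$ for all $k\in K$. So (9) gives $\nu\{F>t\}\ge H_t(t)-e(t)$.

We next show that $\{F>t\}\subseteq\Omega_t$ up to a null set. Suppose that $\lambda_k^Ts\le t-2B$ for all $k\in K$. If the origin is not a vertex or if $t\ge B$, then $v(s)\le t$ by Lemma 1(ii). Otherwise, Lemma 1(iii) gives $v(s)=\psi_0(s)$, which is at most $t_0\le t$ almost everywhere. This proves the inclusion.

The set $\Omega_t$ is a union of $|K|$ half-spaces. Lemma 2(ii), (3) and Lemma 6 therefore yield
$$\nu\{F>t\}\le H_t(t-M)+Ce(t)\le H_t(t)+C\varepsilon.$$
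This suffices on an interval $|t|\le t^*$, where $t^*\ge2B$ is a constant that we fix below.

*Step 4: choice (A), with $|t|>t^*$.* If the origin is a vertex, then $t\ge t_0\ge0$, and hence $t>2B$. Suppose that $v(s)>t$ but $u_k(s)\le t$ for all $k\in K$. An optimal vertex $\lambda_k$ for $v_{LP}(s)$ satisfies $\lambda_k^Ts>t-B$, so $k\in K$. Since $v(s)\ne u_k(s)$, Lemma 1(iii) provides an $l\ne k$ with $\lambda_l^Ts>t-2B$, and so $l\in K$ too.

Both $\lambda_k^Ts$ and $\lambda_l^Ts$ lie in $(t-2B,t]$. If $\lambda_l=b\lambda_k$ for some $b\neq1$, then $|\lambda_k^Ts|<2B/|1-b|$, which bounds $|t|$. We fix $t^*$ so large that this cannot occur. Then $\{v>t\}$ is covered by the sets $A_k(t)$, $k\in K$, together with the sets
$$E_{kl}:=\{s\mid\lambda_k^Ts>t-2B,\ \lambda_l^Ts>t-2B\}$$
for linearly independent pairs $\lambda_k,\lambda_l$.

The vector $w$ from (D2) satisfies $E_{kl}+w\subseteq A_k(t)$ and $E_{kl}-w\subseteq A_l(t)$. Since $E_{kl}+z\subseteq\Omega_t$, Lemma 2(i) gives
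$$\nu(E_{kl}+z)\le\tfrac12\nu(A_k(t)+z)+\tfrac12\nu(A_l(t)+z)+e(t)\le H_t(t)+e(t).$$
Lemma 2(ii) now yields $\nu\{F>t\}\le H_t(t)+Ce(t)$. Integration over $t$ completes the proof. □

It remains to treat the cost levels below $t_0$.

**Lemma 8** *If the origin is a vertex, then for both choices,*
$$0\le\rho_\gamma(\max\{F(h),t_0\})-\rho_\gamma(F(h))\le C\varepsilon.$$

**Proof** We have $F\ge\psi_0(\cdot-w)\ge0$, with $w=z$ or $w=\alpha$. So the difference equals $\int_0^{t_0}(1-\nu\{F>t\})\,dt$, and we may assume that $t_0>0$.

For $0\le t<t_0$, the set $A:=A_0(t)$ is $N\mathbb Z^m$-periodic. By (D3) and Lemma 2(i), $\nu(A+w')\le\nu(A+w)+\varepsilon$ for every $w'$. The average of $\mathbb P\{h\in A+w'\}$ over $w'\in[0,N]^m$ is the fraction $\beta(t)$ of that cube which $A$ occupies. Hence
$$1-\nu\{F>t\}\le1-\beta(t)^{1/\gamma}+\varepsilon\le\varepsilon\big(1+\log(1/\beta(t))\big).$$

By Lemma 1(i), the cube contains a full-dimensional polytope on whose interior $\psi_0$ is affine, non-negative and has supremum $t_0$. Shrinking this polytope towards a maximizing vertex shows that $\beta(t)\ge C^{-1}(1-t/t_0)^m$. Thus $\log(1/\beta)$ is integrable on $[0,t_0)$. □

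**Proof of Theorem 1** Let $b:=t_0$ if the origin is a vertex. Otherwise, let $b$ be any integer multiple of $M$. By (1) and Lemma 7, the periodicity of $H_\tau$ in $\tau$, and Lemma 6,
$$\begin{aligned}\rho_\gamma(\max\{F(h),b\})&=b+\int_b^\infty H_t(t)\,dt+O(\varepsilon)\\&=b+\int_b^{b+M}\sum_{j\ge0}H_\tau(\tau+jM)\,d\tau+O(\varepsilon)\\&=\frac1M\int_b^{b+M}\Big(\tau-\frac M2+\int_{\tau-M/2}^\infty H_\tau(t)\,dt\Big)d\tau+O(\varepsilon).\end{aligned}$$
The expression in parentheses equals
$$\mathbb E_U\max\Big\{\tau-\tfrac M2,\ \max_{k\in K}\big\{\eta_k(\tau+\theta_k,U)-\lambda_k^Tz\big\}\Big\}.$$
If the origin is a vertex, then its average over $\tau$ is $\hat Q_\theta$, and Lemma 8 gives $\rho_\gamma(F(h))=\hat Q_\theta+O(\varepsilon)$. Otherwise, we reach the same conclusion by letting $b\to-\infty$ and using monotone convergence on both sides. Choices (A) and (B) give the two claims of the theorem. □
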